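\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\begin{document}

\noindent{\sf\LARGE A completeness criterion for sparse families\\[2mm] of order statistics}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract.} {\small Let $U_{i:n}$ denote uniform order statistics and let $S$ be a set of pairs $(i,n)$. We ask when the equalities $\E h(U_{i:n})=0$, $(i,n)\in S$, force an integrable function $h$ to vanish. For every $S$ it is necessary that $\sum_S(1+n(u-i/n)^2)^{-1}$ diverge for almost all $u\in(0,1)$. When $\sum_S1/n<\infty$, this condition is also sufficient in three cases: the pairs do not cluster, the sample sizes are lacunary, or two consecutive ranks are used for each sample size. It follows that a complete family can be formed by taking one order statistic for each of the sizes $n_1<n_2<\cdots$ if and only if $\sum n_j^{-1/2}=\infty$. The results are applied to the determination of a distribution by its expected spacings.}

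\head{MSC:} 62G30, 62E10, 41A30.

\bigskip\noindent
Let $X_{1:n}\le\dots\le X_{n:n}$ be the ordered values of a sample from a distribution $F$, and write $U_{i:n}$ when $F$ is uniform on $(0,1)$. Let $S$ be a set of pairs $(i,n)$, $1\le i\le n$. A real function $h\in L^1(0,1)$ \emph{annihilates} $S$ if $\E h(U_{i:n})=0$ for all $(i,n)\in S$. We call $S$ \emph{complete} if only $h=0$ does so. Put
\[
M(u)=\sum_{(i,n)\in S}\frac1{1+n(u-i/n)^2},\qquad 0<u<1 .
\]

\head{Theorem 1.} {\it Let $S$ be arbitrary, and let $M<\infty$ on a set $E$ of positive measure. Then the bounded functions which vanish outside $E$ and annihilate $S$ form an infinite-dimensional space.}

\head{Theorem 2.} {\it Suppose that $\sum_{(i,n)\in S}1/n<\infty$ and that one of the following conditions holds.

{\rm(a)} The number of $(i,n)\in S$ with $m\le n<2m$ and $|i/n-x|\le m^{-1/2}$ is bounded uniformly in $m$ and $x$.

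{\rm(b)} The sample sizes $n_1<n_2<\cdots$ occurring in $S$ satisfy $\inf n_{j+1}/n_j>1$.

{\rm(c)} Each sample size occurring in $S$ occurs with exactly two ranks, and these are consecutive.

\noindent Then every integrable function annihilating $S$ vanishes almost everywhere on $\{M=\infty\}$.}

\head{Consequence 1.} {\it Under the assumptions of Theorem 2, for measurable $E\subset(0,1)$ and $1\le p<\infty$, the polynomials $u^{i-1}(1-u)^{n-i}$, $(i,n)\in S$, span a dense subspace of $L^p(E)$ if and only if $M=\infty$ almost everywhere on $E$.}

\head{Consequence 2.} {\it Let $n_1<n_2<\cdots$ be arbitrary. Ranks $i_j$ making $\{(i_j,n_j)\}$ complete exist if and only if $\sum n_j^{-1/2}=\infty$. In that case independent ranks, uniform on $\{1,\dots,n_j\}$, give a complete set almost surely.}

\head{Consequence 3.} {\it Let $S$ satisfy the assumptions of Theorem 2, with $i<n$ throughout. Consider the distributions having a locally absolutely continuous quantile function and a finite absolute moment of some positive order. The expected spacings $\E(X_{i+1:n}-X_{i:n})$, $(i,n)\in S$, determine every member within this class, up to a shift, if and only if $M=\infty$ almost everywhere.}

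\bigskip
Completeness is the usual tool for characterizing distributions by moments of order statistics. The subject starts with Hoeffding (1953). Sufficient conditions were given by Pollak (1973), Arnold and Meeden (1975), Hwang and Lin (1984) and others; see the review by Huang (1989). For a fixed rank, M\"untz's theorem gives the criterion $\sum1/n_j=\infty$. Borwein and Erd\'elyi (1997) extended that theorem to sets of positive measure, and the case $i=1$ of Theorem 1 is contained in their work. The main point here is that Theorem 1 puts no restriction on the ranks. The bound for absolute moments of Gribkova (1995) allows us to dispense with a finite mean in Consequence 3.

A simple sufficient condition for completeness is that, for almost every $u$, there be infinitely many $(i,n)\in S$ with $|u-i/n|\le C(u)n^{-1/2}$. This is the analogue of the nontangential density of Brown, Shields and Zeller (1960). Theorem 2 goes further. For $n=16^k$, take $k^3$ consecutive ranks starting at each multiple of $k^24^k$. The simple condition fails at almost every $u$, and M\"untz's series converges. Yet $M\ge c\sum1/k=\infty$, so the set is complete.

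Some assumption is needed in Theorem 2. The medians of odd samples have $M\equiv\infty$, but they are annihilated by $u-1/2$. We make no claim of sufficiency beyond the stated cases.

The counting of sign changes below goes back to Sturm. It was used for polynomials of our form by Avenda\~no (2009), and for Gaussian mixtures by Kalai, Moitra and Valiant (2010). The series $M$ is a version of the Marcinkiewicz integral (Stein, 1970).

\head{Notation.} From now on $(a,n)$ stands for $U_{a+1:n+1}$. A bounded shift of the indices affects neither the set $\{M<\infty\}$ nor the assumptions of Theorem 2. Put $g(u)=u(1-u)$, $t(u)=\log(u/(1-u))$, $H(x,u)=\int_x^u(v-x)\,dv/g(v)$, and
\[
e_n(z,u)=u^z(1-u)^{n-z},\qquad f_n(z)=\int_0^1e_n(z,u)h(u)\,du,\qquad 0\le\Re z\le n .
\]
Then $w_n(a)=(n+1)\binom naf_n(a)$ equals $\E h(U_{a+1:n+1})$, and
\begin{equation}\label{rec}
f_n(z)=\sum_{s=0}^k\binom ksf_{n+k}(z+s).
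\end{equation}
Write $\xi=\Re z/n$ and $e_n^*(z)=\max_u|e_n(z,u)|$. We have $|e_n(z,u)|=e_n^*(z)e^{-nH(\xi,u)}$. Since $g\le1/4$, for $y$ between $\xi$ and $u$,
\begin{equation}\label{decay}
|e_n(z,u)|\le|e_n(z,y)|\exp\{-2n(u-y)^2-4n|y-\xi|\,|u-y|\}.
\end{equation}
This Gaussian bound shows that, at every Lebesgue point $u$ of $h$,
\begin{equation}\label{leb}
w_n(a)\to h(u)\quad\text{when } n\to\infty,\ \ a/n-u=O(n^{-1/2}).
\end{equation}

For an interval or a disc $I$, we denote by $AI$ its concentric dilation by the factor $A$. In Lemmas 2--7 a number $\alpha>0$ is fixed. The intervals considered there lie in $[\alpha/2,1-\alpha/2]$ and are shorter than a small constant, and the row numbers $n$ exceed a large constant. These constants, as well as $c$ and $C$, depend only on $\alpha$ and on the parameter $A$ where it occurs. Row numbers are rounded down when necessary.

We call $f_m(0),\dots,f_m(m)$ the \emph{row} $m$. It has a \emph{sign change at $s$} if $f_m(s+1)\ne0$ and the last preceding nonzero entry has the opposite sign. The \emph{position} of this sign change is $(s+1)/(m+1)$.

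By \eqref{rec}, $k$ consecutive entries of a row determine a \emph{triangle} of entries in that row and the $k-1$ preceding rows. We say that its base has length $k$. If $f_m(a),\dots,f_m(a+k-1)$ is a maximal run of zeros, then $f_{m+1}(a),\dots,f_{m+1}(a+k)$ either all vanish or strictly alternate in sign. In the second case the run is \emph{terminal}. If $h\ne0$, every run leads to a terminal one, by the Weierstrass theorem.

\head{Lemma 1.} {\it Every sign change at $s$ in row $m$ has a successor of the same direction at $s$ or $s+1$ in row $m+1$, and distinct sign changes have distinct successors. Thus the sign changes form disjoint infinite chains, called lines. After a terminal run $f_m(a),\dots,f_m(a+k-1)$, new lines are born in row $m+1$ at $a,\dots,a+k-2$. If $k$ is even, another is born at $a-1$ or at $a+k-1$.}

\head{Proof.} Suppose $f_m(s)\ge0>f_m(s+1)$. If $f_{m+1}(s+1)<0$, then $f_{m+1}(s)>0$, and the successor is $s$. Otherwise $f_{m+1}(s+2)<0$, and the successor is $s+1$. (If $f_{m+1}(s+1)=0$, the last preceding nonzero entry is the same in both rows.) Adjacent sign changes have opposite directions, so their successors differ.

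The sign changes at $a,\dots,a+k-2$ have no predecessors, since the entries of the run are zero. Let $k$ be even and let the sign change at $a+k-1$ have a predecessor. Then, up to a change of sign, $f_m(a-1)>0>f_m(a+k)$ and $f_{m+1}(a+k)<0$. Hence $f_{m+1}(a)<0<f_{m+1}(a-1)$. The resulting sign change at $a-1$ is new, because $f_m(a-1)>0=f_m(a)$. \hfill$\square$

\bigskip
A line $(s_m)$ carries two lattice paths, $(s_m)$ and $(s_m+1)$. The entries are nonnegative along one of them and nonpositive along the other. Our estimates for lines use only this property, which is symmetric under $u\mapsto1-u$.

We next describe intervals on which $h$ is negligible for a given row. Let $B_n$ be a nonincreasing sequence such that
\begin{equation}\label{B}
\int_0^1|h(u)|e^{-2n(u-x)^2}du\le B_n
\end{equation}
for all $x$ and $n$ under consideration. For $J=(y_-,y_+)$ write $e_\pm=e_n(z,y_\pm)$. We call $J$ a \emph{gap at level $n$} if
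\begin{equation}\label{gap}
|f_n(z)|\le\int|e_n(z,u)|\,\nu(du),\qquad 0\le\Re z\le n,\quad|\Im z|\le n|J|,
\end{equation}
where $\nu$ is $|h|\,du$ restricted to the complement of $J$, plus atoms of mass $B_n$ at $y_-$ and $y_+$.

By \eqref{decay} and \eqref{B}, inequality \eqref{gap} always holds for $\xi\notin J$. For $\xi\in J$, its right side lies between $B_n(|e_-|+|e_+|)$ and twice this number. A subinterval of a gap is a gap. By \eqref{rec}, a gap remains a gap at all lower levels.

We shall use the following interpolation estimate. Let $\Delta$ be a disc with real centre and radius $\rho$, let $A\ge1$, and let $G$ be holomorphic with $|G|\le1$ on $4A\Delta$. Then on $A\Delta$
\begin{equation}\label{int}
|G|\le\begin{cases}(2/3)^N&\text{if $G$ has $N$ zeros in $\Delta$},\\
Ce^{-cN}&\text{if $N\le\rho$ and $|G|\le e^{-N}$ at the integers of $\Delta$}.\end{cases}
\end{equation}
For the first bound, divide out the zeros. For the second, interpolate at $q=\lfloor\theta N\rfloor$ integers spaced $\lfloor\rho/q\rfloor$ apart, with $\theta$ small. The Lagrange polynomial is at most $C^qe^{-N}$, and Hermite's remainder is at most $2(2/3)^q$.

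\head{Lemma 2.} {\it For each $A\ge1$ there is $A_0$ with the following property. Let $\Delta=\{|z-nx|\le n\delta\}$. The interval $(x-A\delta,x+A\delta)$ is a gap at level $n$ in either of two cases:

{\rm(i)} $f_n$ has at least $A_0n\delta^2$ zeros in $\Delta$;

{\rm(ii)} $n\delta^2\ge1$ and $|f_n|\le B_ne_n^*\exp(-A_0n\delta^2)$ at the integers of $\Delta$.}

\head{Proof.} We have $|f_n|\le B_ne_n^*$. On $16A\Delta$, the functions $e_n^*(z)$, $|e_n(z,x)|$ and $|e_n(z,x+A\delta)|$ differ by factors at most $e^{Cn\delta^2}$. Apply \eqref{int}, with $4A$ in place of $A$, to $f_n(z)/(B_ne^{Cn\delta^2}e_n(z,x))$. For large $A_0$ this gives $|f_n(z)|\le B_n|e_n(z,x+A\delta)|$ on $4A\Delta$. \hfill$\square$

\bigskip
In the next lemma, to \emph{move} an end of $J$ by $\sigma$ means to shift that end outwards by $\sigma$ and then cut $n^{-1/2}$ from both ends.

\head{Lemma 3.} {\it There are an integer $K$ and a small $c>0$ with the following property. Let $J$ be a gap at level $Kn$, and let $x\in J$ be at least $|J|/8$ from both ends. Let $\Delta=\{|z-nx|\le n|J|/100\}$, $N\le n|J|^2$ and $\sigma=cN/(n|J|)$.

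{\rm(i)} If $f_n$ has at least $N$ distinct real zeros in $\Delta$, then moving one of the ends by $\sigma$ gives a gap at level $n/4$. If an end is within $|J|/3$ of $x$, that end can be chosen.

{\rm(ii)} If $y_+-x\le|J|/3$ and $|f_n|\le B_ne^{-N}e_+$ at the integers of $\Delta$, then moving $y_+$ by $\sigma$ gives a gap at level $n/4$.}

\head{Proof.} We may assume $\sigma>n^{-1/2}$. Then $N\ge c^{-2}$ is large. In \eqref{rec} take $k=(K-1)n$, and write $f_n=f^-+f^+$, where $f^+$ contains the terms with $s>kx$. With $\nu$ the measure at level $Kn$,
\[
|f^+(z)|\le\int|e_n(z,u)|\,\Prob\{\mathrm{Bin}(k,u)>kx\}\,\nu(du).
\]
For $u\le y_-$ the probability is at most $e^{-k|J|^2/32}$. Also $e_n^*\le e^{Cn|J|^2}|e_\pm|$ for $\xi\in2J$. The function $f^-$ is treated in the same way. Hence, for large $K$, $\xi\in2J$ and $|\Im z|\le n|J|$, we have $|f^\pm|\le3B_ne_n^*$, and the functions $G_\pm=f^\pm/(3B_ne_\pm)$ satisfy
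\begin{equation}\label{split}
|G_+|\le1\quad(\xi\le y_+),\qquad |G_-|\le1\quad(\xi\ge y_-).
\end{equation}

We first show that, for a fixed $\theta>0$, the appropriate one of $G_\pm$ is at most $e^{-\theta N}$ in modulus on $\Delta$. If $y_+-x\le|J|/3$, then $|e_-/e_+|\le e^{-c'n|J|^2}$ on $4\Delta$. So \eqref{int}, applied to $f_n/(6B_ne_+)$, gives the claim for $G_+$ in both (i) and (ii). The left end is symmetric.

For the remaining case of (i), suppose that $\max_\Delta|G_\pm|>e^{-\theta N}$ for both signs. Use the affine variable $\zeta$ in which $\Delta$ is the unit disc. The zeros of $f_n$ are those of $G_-+be^{R\zeta}G_+$, where $b>0$ and $R\ge n|J|^2/25$. Since $|G_\pm|\le1$ on $8\Delta$, the Poisson--Jensen formula bounds the area averages of $\bigl|\log|G_\pm|\bigr|$ and $|G_\pm'/G_\pm|$ over $\Delta$ by $C\theta N$. Consequently, for small $\theta$, the function
\[
W=G_-G_++(G_-G_+'-G_-'G_+)/R
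\]
has modulus at least $e^{-C\theta N}$ at some point of $\Delta$. As $|W|\le3$ on $4\Delta$, both $W$ and $G_-$ have at most $C\theta N$ zeros in $\Delta$. By Rolle's theorem, the closed interval between two real zeros of $f_n$ contains a zero of $WG_-$. Thus $N\le C\theta N+1$, which is false for small $\theta$.

Suppose now that $|G_+|\le e^{-\theta N}$ on $\Delta$, and put $y'=y_++\sigma$. The function $v=\log|f^+/(3B_ne_n(z,y'))|$ is subharmonic in the rectangle $y_-<\xi<y'$, $|\Im z|<n|J|$. It is at most $CcN$ throughout, at most $0$ on the right side, and at most $(Cc-\theta)N$ on $\Delta$. Hence, outside $\Delta$,
\[
v\le CcN\omega_1-(\theta-Cc)N\omega_2 .
\]
Here $\omega_1$ and $\omega_2$ are the harmonic measures of the other three sides and of $\partial\Delta$, in the rectangle with $\Delta$ removed.

After scaling, these domains form a compact family. Reflection across the right side and Hopf's lemma give $\omega_1\le C\omega_2$ in the region $\xi\ge y_-+|J|/10$, $|\Im z|\le n|J|/2$. So $v\le0$ there if $c$ is small. For $\xi\le y_-+|J|/10$ we have $|e_+|\le|e_-|$. Together with \eqref{split}, this yields
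\[
|f_n(z)|\le6B_n(|e_-|+|e_n(z,y')|),\qquad y_-\le\xi\le y',\quad|\Im z|\le n|J|/2 .
\]
By \eqref{decay}, cutting $n^{-1/2}$ from each end removes the factor $6<e^2$. Passing to level $n/4$ by \eqref{rec} gives the required range of $\Im z$. \hfill$\square$

\bigskip
For Theorem 1 we shall construct an annihilating function with values $\pm1$ on $E$ and show that little cancellation occurs in its integral. Until the end of that proof we assume $|h|\le1$ and take $B_n=2n^{-1/2}$.

Let $U$ be uniform, and let $V_m$ count the successes in the first $m$ of a sequence of Bernoulli trials with success probability $U$. Then $w_m(V_m)=\E(h(U)\mid V_1,\dots,V_m)$ is a martingale converging to $h(U)$. Define the \emph{loss}
\begin{align*}
D_m(s)&=\E\bigl(|w_m(V_m)|-|w_{m-1}(V_{m-1})|;\ V_{m-1}=s\bigr)\\
&=\binom{m-1}s\bigl(|f_m(s)|+|f_m(s+1)|-|f_{m-1}(s)|\bigr)\ge0 .
\end{align*}
It vanishes except at sign changes, and
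\begin{equation}\label{total}
\int|h|-\Bigl|\int h\Bigr|=\sum_{m,s}D_m(s).
\end{equation}

A sign change in row $m$ with position $y$ will be called a \emph{point} $(y,m)$, and its loss will be denoted by $D$. We have $D\le\bigl|\binom m{s+1}f_m(s+1)-\binom msf_m(s)\bigr|$, that is,
\begin{equation}\label{loss}
D\le b\,\Bigl|\int e^{-(m+1)H(y,u)}(u-y)h(u)\,dt(u)\Bigr|,
\end{equation}
where $b=\Prob\{\mathrm{Bin}(m+1,y)=s+1\}$. Since $\partial H/\partial t=u-y$, if $h$ vanishes within distance $d\ge0$ of $y$, then
\begin{equation}\label{far}
D\le2bm^{-1}e^{-2md^2}.
\end{equation}
Here $b\le Cm^{-1/2}$ for $y\in[\alpha/2,1-\alpha/2]$.

Call a point \emph{$\Lambda$-quiet} if $D\le C\min(m^{-3/2},m^{-1/2}\Lambda^{-2})$. By \eqref{far}, this is automatic if $m\ge c\Lambda^2$. Summation over $m$ shows that the $\Lambda$-quiet points of one line have total loss at most $C/\Lambda$.

\head{Lemma 4.} {\it {\rm(i)} The points with $y\in I$ and $m>n$ have total loss at most $C(|I|+n^{-1/2})$.

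{\rm(ii)} If a line has position at most $x$ in row $n$ and at least $y$ in row $m>n$, then for integers $a$ with $nx+1\le a\le ny$,
\begin{equation}\label{sweep}
|f_n(a)|\le B_ne_n(a,y)\exp\{-2(ny-a)^2/(m-n)\}.
\end{equation}

{\rm(iii)} Let $J$ be a gap at level $n\le m$. A point $(y,m)$ with $y\in J$ and $\dist(y,\partial J)\ge\frac1{10}(|J|n^{-1/2})^{1/2}$ is $n|J|$-quiet.}

\head{Proof.} (i) Stop at the first $m\ge n$ for which $(V_m+1)/(m+2)\in I$. The loss in question is at most the probability of stopping, because $|w_m(V_m)|$ is a submartingale with values in $[0,1]$. At the stopping time, the conditional mean of $U$ lies in $I$ and its conditional variance is at most $1/(4n)$. By Chebyshev's inequality, the probability of stopping is at most $\frac43(|I|+2n^{-1/2})$.

(ii) A walk with $V_n=a$ and $V_m<my$ meets both paths carried by the line. Stop it on the path whose entries have the weak sign opposite to that of $w_n(a)$. This gives $|w_n(a)|\le\Prob\{V_m\ge my\mid V_n=a\}$. With $k=m-n$ and $d=ny-a$, we obtain
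\[
|f_n(a)|\le\int_0^1e_n(a,u)\,\Prob\{\mathrm{Bin}(k,u)\ge ky+d\}\,du .
\]
The integrand is at most $e_n(a,y)\exp\{-2n(u-y)^2-2d^2/k\}$. For $u\le y$, expand it in row $m$, apply \eqref{decay} to each term, and use Hoeffding's inequality at $u=y$. For $u=y+v>y$, use \eqref{decay}, Hoeffding's inequality and $4dv+2(d-kv)_+^2/k\ge2d^2/k$. Integration gives \eqref{sweep}.

(iii) Put $k=\lfloor n/2\rfloor$ and $\Lambda=k|J|$. The gap inequality at level $k$ gives, for real $|s|\le\Lambda$,
\begin{equation}\label{four}
\Bigl|\int e^{\mathrm ist(u)}e^{-kH(y,u)}h(u)\,du\Bigr|
\le Cn^{-1/2}e^{-c\sqrt n|J|}\le Cn^{1/2}\Lambda^{-2}.
\end{equation}
The integral in \eqref{loss} equals $\int\varphi\,e^{-kH}h\,du$, where $\varphi=e^{-(m+1-k)H}(u-y)/g(u)$. As a function of $t$, it satisfies $\|\varphi\|_1\le C/m$ and $\|\varphi''\|_1\le C$, so $\|\widehat\varphi\|_1\le Cm^{-1/2}$.

Split $\varphi$ by a smooth even Fourier cutoff, equal to one on $[-\Lambda/2,\Lambda/2]$ and supported in $[-\Lambda,\Lambda]$. The high-frequency part has $L^1$ norm at most $C\Lambda^{-2}$. By \eqref{four}, the low-frequency part contributes at most $C(n/m)^{1/2}\Lambda^{-2}$. Hence $D\le Cm^{-1/2}\Lambda^{-2}$. \hfill$\square$

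\bigskip
The next two lemmas show that lines which travel far have small loss.

\head{Lemma 5.} {\it There is $\gamma\in(0,1)$ with the following property. Consider a set of points on $N\ge1$ lines, with positions in an interval of length $L$. Suppose that, for each of these points $(y,m)$, its line has position at most $y-2L$ in some row between $n$ and $m$. Then, for $0<\kappa\le1$, the total loss of the set is at most
\[
C\bigl(\kappa L+\kappa^{\gamma-1}N/(nL)\bigr).
\]}

\head{Proof.} We may take $\kappa=2^{-k}$. Put $\delta_i=2^{1-i}L$, $r_i=2^{\gamma i}n$ and $\Lambda=r_k\delta_k=2\kappa^{1-\gamma}nL$. Then $r_i\delta_i\ge\Lambda$ for $i\le k$. For a point $(y,m)$ of the set, let $n_i$ be the last row before $m$ in which its line has position at most $y-\delta_i$. Call the point \emph{fast} if $n_{i+1}\le2^\gamma n_i$ for some $i<k$, and \emph{slow} otherwise.

For a fast point take the first such $i$, so that $n_i\ge r_i$, and put $\delta=\delta_i/8$. Between rows $n_i$ and $n_{i+1}+1\le(1+2\gamma)n_i$, the line passes from at most $y-8\delta$ to more than $y-4\delta$. By \eqref{sweep},
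\[
|f_{n_i}(a)|\le B_{n_i}e_{n_i}^*(a)e^{-n_i\delta^2/\gamma}\qquad(y-7\delta\le a/n_i\le y-5\delta).
\]
Choose $\gamma\le1/A_0$, where $A_0$ corresponds to $A=16$ in Lemma 2. If $n_i\delta^2\ge1$, Lemmas 2 and 4(iii) show that the point is $\Lambda$-quiet. If $n_i\delta^2<1$, the same is true because $m\ge n_i\ge(n_i\delta)^2\ge c\Lambda^2$.

Every slow point has $m>n_i\ge r_i$ for all $i\le k$. Choose a slow point whose position $y^*$ is within $\delta_k$ of the supremum of such positions, and let $n_i^*$ be its associated rows. Consider another slow point $(y,m)$ with $y\le y^*-\delta_k$. There is $i\le k$ with $\delta_i/4\le y^*-y\le\delta_i/2$.

Apply \eqref{sweep} to the line of $y^*$ in row $n_i^*$. By \eqref{decay}, condition (ii) of Lemma 2 holds with centre $y$, $A=1$ and $\delta=c\delta_i$, provided $r_i\delta^2\ge1$. So $(y-\delta,y+\delta)$ is a gap at level $n_i^*$, and therefore at level $r_i<m$. By Lemma 4(iii), the point is $\Lambda$-quiet. If $r_i\delta^2<1$, this is again automatic.

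The quiet points contribute at most $CN/\Lambda$. The remaining ones have $m>r_k$ and $|y-y^*|\le\delta_k$. By Lemma 4(i), they contribute at most $C(\delta_k+r_k^{-1/2})\le C(\delta_k+1/\Lambda)$. \hfill$\square$

\head{Lemma 6.} {\it Let $I$ be an interval of length $\ell$. Consider finitely many lines, born in rows $n_j$ at distance at least $20\ell$ from $I$, with $T=\sum1/n_j\le c\ell^2$. Their points with positions in $I$ have total loss at most $C\ell(T/\ell^2)^\beta$, where $\beta=1/(2-\gamma)\in(1/2,1)$.}

\head{Proof.} Let $I=[v,v+\ell]$. We may assume that all the lines visit $I$ and are born to its left. It suffices to prove the bound
\begin{equation}\label{zone}
C(\kappa\ell+\kappa^{\gamma-1}T/\ell)
\end{equation}
and then take $\kappa=(T/\ell^2)^\beta$.

Group the lines into blocks according to the dyadic interval $[n,2n)$ containing their birth row. By splitting into a bounded number of classes, we may assume that the values of $n$ for different blocks differ by factors at least $8K$. We treat the blocks in decreasing order of $n$. Let $N$ be the number of lines in the current block.

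For the first block, Lemma 5 gives \eqref{zone}. Moreover, \eqref{sweep}, \eqref{decay} and Lemma 2, applied in the birth row of one of its lines, produce a gap with centre $v-15\ell$ and radius $\theta\ell$, for a fixed small $\theta$.

At each later block we will move the right end of this gap $J=(y_-,y_+)$, keeping $y_+\le v+2\ell$. The cuts have total length at most $C\sum n^{-1/2}\le C\sqrt T$, the sum being over blocks. If the constant in the hypothesis is small, we therefore always have $|J|\ge\theta\ell$ and $v-16\ell\le y_-\le v-15\ell$.

Consider a later block, so that $J$ is a gap at level $2Kn$. For each point $(y,m)$ on its lines with $y\ge v-\ell$, define
\[
\rho=\min(y,v+\ell)+c_0\ell n/m ,
\]
where $c_0>0$ is small. Put $L_0=(\sup\rho-y_+)_+$. If $L_0>0$, choose a point with $\rho\ge y_++L_0/2$, and let $n'$ be the birth row of its line. In Lemma 3 take row $n'$ and $x=y_+-|J|/4$. The integers $a$ of $\Delta$ satisfy $v-16\ell\le a/n'\le v-2\ell$. By \eqref{sweep} and \eqref{decay},
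\begin{align*}
|f_{n'}(a)|&\le B_{n'}e_{n'}\bigl(a,\min(y,v+\ell)\bigr)e^{-2n^2\ell^2/m}\\
&\le B_{n'}e_{n'}(a,\rho)\le B_{n'}e_{n'}(a,y_+)e^{-cn'|J|L_0}.
\end{align*}
So Lemma 3(ii) moves $y_+$ by $cL_0$, which supplies the gap for the next block. It follows that the sum of $L_0$ over the blocks is at most $C\ell$. The same is then true of
\[
L=L_0+(\ell n^{-1/2})^{1/2}.
\]

We now estimate the loss of the current block, using $J$ before it is moved. If $L\ge c_1\ell$, where $c_1$ is small, Lemma 5 applied to $I$ gives
\begin{equation}\label{block}
C\bigl(\kappa L+\kappa^{\gamma-1}N/(n\ell)\bigr).
\end{equation}
Suppose $L<c_1\ell$. The points in $I$ with $y\le y_+-L$ are $n\ell$-quiet by Lemma 4(iii). The others have $|y-y_+|\le L$. For such a point $(y,m)$, let $m'$ be the last row before $m$ in which its line has position at most $y-4L$. The point in row $m'+1$ enters the definition of $L_0$. Hence
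\[
y-4L+c_0\ell n/(m'+1)\le y_++L\le y+2L,
\]
so that $m'\ge cn\ell/L$. Lemma 5, with $2L$ and $cn\ell/L$ in place of $L$ and $n$, again gives \eqref{block}. Summing over the blocks proves \eqref{zone}. \hfill$\square$

\head{Proof of Theorem 1.} We first prove the following assertion. If $E\subset[2\alpha,1-2\alpha]$ is compact, $|E|>0$, and $M\le\varepsilon$ on $E$ with $\varepsilon$ small in terms of $\alpha$, then $S$ is annihilated by a function $h$ such that
\begin{equation}\label{main}
|h|\le1_E,\qquad\int h\ge|E|-C\varepsilon^\beta .
\end{equation}
By weak-star compactness, we may assume that $S$ is finite.

Partition $S$ into groups so that each group, of $q$ elements say, lies in a triangle with base of length $2q$. Singletons form such a partition. Choose one with the fewest groups.

The theorem of Hobby and Rice (1965) states that any $d$ integrable functions on $(0,1)$ are orthogonal to a step function with values $\pm1$ and at most $d$ sign changes. Apply it to the $2|S|$ functions $1_Ee_m(a,\cdot)$ corresponding to the bases of our triangles. We get $h$ with $|h|=1_E$ and at most $2|S|$ sign changes, for which all entries of these triangles vanish. The kernel $e_m(a,u)$ is totally positive, so it does not increase the number of sign changes (Karlin, 1968). Thus there are at most $2|S|$ lines.

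Each group leads to a terminal run. Suppose that a terminal run of length $k$ receives $q$ elements of $S$ in this way. If $k<2q$, it receives at least two groups, and extending its triangle to base $2q$ would merge them. Hence $k\ge2q$. By Lemma 1, at least $2q$ lines are born after this run, and different runs give different lines. These account for all the lines. We may therefore assign exactly two lines to each element of $S$.

Let a line born at $(x',n')$ be assigned to $(a,n)$. Equality in the count gives $k\le2q+1$. Hence $n'>n$ and $|x'-a/n|\le\tau:=9q/n'$. The same bounds hold for all $q$ elements of this run. For $u\in E$, the hypothesis gives $\sum_S1/(n(u-a/n)^2)\le2\varepsilon$. Restricting the sum to these $q$ elements, we obtain $\tau\le18\varepsilon(|u-a/n|+2\tau)$, so $\tau\le|u-a/n|/2$. Consequently the birth points $(x_j,n_j)$ of all the lines satisfy
\begin{equation}\label{birth}
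\sum_j\frac1{n_j(u-x_j)^2}\le16\varepsilon,\qquad u\in E .
\end{equation}

Put $d_j=\dist(x_j,E)$. Partition $\mathbb R\setminus E$ into Whitney intervals $W$, whose lengths are comparable with their distances from $E$, and keep those meeting $[0,1]$. By \eqref{birth},
\[
T_W:=\sum_{x_j\in W}1/n_j\le C\varepsilon|W|^2,\qquad\text{while}\qquad\sum|W|\le C .
\]

On line $j$, the points with $\dist(y,E)\ge\alpha d_j$ satisfy $D\le Cm^{-3/2}e^{-cmd_j^2}$ by \eqref{far}. (For $y\notin[\alpha,1-\alpha]$, use $b\le1$ and $\dist(y,E)\ge\alpha$.) The total loss of these points, over all lines, is at most $C\sum1/(n_jd_j)\le C\varepsilon$.

Every other point on line $j$ has $y\in[\alpha,1-\alpha]$ and $|y-x_j|\ge d_j/2$. Assign it to the dyadic interval $I\ni y$ with $c|y-x_j|/2<|I|\le c|y-x_j|$, where $c$ is small. Let $T(I)$ be the sum of $1/n_j$ over the lines having a point assigned to $I$. These lines are born in Whitney intervals contained in $CI$. Hence $T(I)\le\sum_{W\subset CI}T_W\le C\varepsilon|I|^2$, and Lemma 6 applies.

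A given $W$ lies in $CI$ for a bounded number of intervals $I$ of each dyadic length $\ell\ge c|W|$, and for no shorter ones. Since $1/2<\beta<1$, the remaining loss is at most
\[
C\sum_I|I|^{1-2\beta}T(I)^\beta
\le C\sum_WT_W^\beta\sum_{\ell\ge c|W|}\ell^{1-2\beta}
\le C\varepsilon^\beta\sum_W|W|\le C\varepsilon^\beta .
\]
Now \eqref{total} gives \eqref{main}, after changing the sign of $h$ if necessary.

Return to the setting of the theorem. By Egorov's theorem, we may assume that $E$ is compact and that the series $M$ converges uniformly on it. Choose a small $\varepsilon$ with $C(2\varepsilon)^\beta<|E|/2$. Remove finitely many elements of $S$, so that the series for the remaining set $S'$ is at most $\varepsilon$ on $E$. Let $\mathcal V$ be the space of bounded functions which vanish outside $E$ and annihilate $S'$.

Suppose that $d=\dim\mathcal V<\infty$. A nonzero function has a nonzero entry in every sufficiently late row. So we can choose at most $d$ pairs, with arbitrarily large sample sizes, which no nonzero element of $\mathcal V$ annihilates simultaneously. For large sizes, their contribution to the series is at most $\varepsilon$ on a compact $E'\subset E$ with $|E'|\ge|E|/2$. Applying \eqref{main} to $E'$ and to $S'$ enlarged by these pairs gives a contradiction.

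Thus $\dim\mathcal V=\infty$. Restoring the removed elements imposes only finitely many linear conditions, and Theorem 1 follows. \hfill$\square$

\bigskip
For Theorem 2 we return to an integrable $h$ satisfying \eqref{B}. Let $Z_n(I)$ be the number of distinct real zeros $z$ of $f_n$ with $z/n\in I$.

\head{Lemma 7.} {\it For each $A\ge100$ there is $A_1$ with the following property. If $I$ is a half-open interval, $n_{j+1}\ge4Kn_j$ for $1\le j<k$, and
\[
\sum_{j=1}^kZ_{n_j}(I)/n_j\ge A_1|I|^2,
\]
then the interior of $AI$ is a gap at level $n_1/4$.}

\head{Proof.} If one term is at least $A_0|I|^2$, Lemma 2(i) applies. For fixed rows this covers all sufficiently short intervals, so we may use induction by bisection. Assume that every term is less than $A_0|I|^2$.

One half $I'$ of $I$ has a sum at least $2A_1|I'|^2$. Write $Z_j=Z_{n_j}(I')$, and take the largest $j_0$ with $\sum_{j\ge j_0}Z_j/n_j\ge A_1|I'|^2$. By induction, the interior $J$ of $AI'$ is a gap at level $n_{j_0}/4$. If $A_1\ge8A_0$, then
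\[
\sum_{j<j_0}Z_j/n_j\ge A_1|I|^2/8 .
\]
Every nonzero term has $n_j\ge1/(A_0|I|^2)$. So the terms with $Z_j<A_2\sqrt{n_j}\,|I|$ sum to at most $2A_2\sqrt{A_0}\,|I|^2$. Discard them.

Apply Lemma 3(i) to the remaining $j<j_0$ in decreasing order, with $x$ the centre of $I'$ and $N=\min(Z_j,n_j|J|^2)\ge Z_j/A_0$. Stop when $|J|\ge8A|I|$. Until then, the shifts satisfy $cZ_j/(n_j|I|)\le\sigma\le|J|/100$. For large $A_2$ we also have $\sigma\ge100n_j^{-1/2}$, so each step increases $|J|$ by at least $\sigma/2$.

Whenever an end is within $|J|/3$ of $x$, we move that end. Hence $x$ stays at least $|J|/4$ from both ends, and the lemma remains applicable. If $A_1$ is large enough, the length $8A|I|$ is reached. Then $J\supset AI$. \hfill$\square$

\head{Proof of Theorem 2.} Let $h$ annihilate $S$. Let $\mu$ be the finite measure which puts mass $1/n$ at $a/n$ for each $(a,n)\in S$, $n\ge1$. We claim that, for almost every $u$ with $h(u)\ne0$,
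\begin{equation}\label{carl}
\mu((u-r,u+r))=O(r^2),\qquad r\to0 .
\end{equation}
Take an irrational Lebesgue point $u$ with $h(u)\ne0$. By \eqref{leb}, for small $r$, every $(a,n)\in S$ with $|a/n-u|<r$ has $n\ge4\lceil r^{-2}\rceil$.

In case (a), at most $Cr\sqrt m$ of these elements have $m\le n<2m$. Summing over dyadic $m$ proves \eqref{carl}.

For the other cases put $I=[u-4r,u+4r)$. We show that, for small $r$,
\begin{equation}\label{zeros}
\sum_jZ_{n_j}(I)/n_j\le C(u)r^2\qquad\text{if } n_1\ge4\lceil r^{-2}\rceil,\ n_{j+1}\ge4Kn_j .
\end{equation}
Since $u$ is a Lebesgue point, \eqref{B} holds with $B_n=C(u)Ar$ for $n\ge r^{-2}$ and $x\in100AI$. If the sum in \eqref{zeros} exceeded $A_1|I|^2$, Lemma 7 would make the interior of $AI$ a gap at level $n=\lceil r^{-2}\rceil$. Then \eqref{gap} would give $|w_n(\lfloor nu\rfloor)|\le C(u)Ae^{-A^2}$. For a large fixed $A$, this contradicts \eqref{leb}.

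In case (b), split the sample sizes into finitely many sequences with ratios at least $4K$. Then \eqref{zeros} gives \eqref{carl}.

In case (c), Egorov's theorem allows us to assume that $u$ is a density point of a set $E_0$ with the following property. For some $m_0$, all $m\ge m_0$ and all $v\in E_0$, the entry $f_m(\lfloor mv\rfloor)$ is nonzero and has the sign of $h(v)$. For small $r$, choose points of $E_0$ in $(u-3r,u-2r)$ and in $(u+2r,u+3r)$. They give two lattice paths, each of constant strict sign. Neither a run of zeros nor a line can cross these paths.

Suppose that $q$ of the consecutive pairs in $S$ have $n<m$ and have a ratio $a/n$ within $r$ of $u$. Follow the run of zeros of each pair until it becomes terminal or reaches row $m$. Since the pairs lie in distinct rows, a run of length $k$ receives at most $k-1$ of them. If the run reaches row $m$, it supplies $k$ zeros there. Otherwise Lemma 1 supplies $k-1$ new lines between the two paths, and each line gives a zero of $f_m$ in $[s_m,s_m+1)$.

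Hence $Z_m(I)\ge q/2$. Inserting $m=4\lceil r^{-2}\rceil(4K)^j$, $j\ge0$, into \eqref{zeros} proves \eqref{carl}.

Finally, let $E_j$ be the closed set of $u\in[0,1]$ such that $\mu((u-r,u+r))\le jr^2$ for all $r>0$. Since $\mu$ is finite, these sets cover almost all of $\{h\ne0\}$. The set $E_j$ contains no atoms of $\mu$, and the Whitney intervals of its complement satisfy $\mu(W)\le Cj|W|^2$. Therefore
\[
\int_{E_j}M(u)\,du\le C+C\int\frac{\mu(dx)}{\dist(x,E_j)}<\infty .
\]
So $M<\infty$ almost everywhere on $\{h\ne0\}$, as required. \hfill$\square$

\head{Proof of the consequences.} Consequence 1 follows from the two theorems by duality.

For Consequence 2, note that $\int_0^1M\le\pi\sum n_j^{-1/2}$. If this series converges, Theorem 1 applies for every choice of ranks. If it diverges, take independent uniform ranks. For fixed $u$, the independent events $|u-i_j/n_j|\le n_j^{-1/2}$ have probabilities at least $cn_j^{-1/2}$. By the Borel--Cantelli lemma and Fubini's theorem, almost surely they occur infinitely often for almost every $u$. Completeness follows from \eqref{leb}.

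For Consequence 3, let $q$ be the derivative of the quantile function. Then
\[
\E(X_{i+1:n}-X_{i:n})=\binom ni\int_0^1u^i(1-u)^{n-i}q(u)\,du .
\]
By Theorem 1 of Gribkova (1995), if $\E|X_1|^\delta<\infty$, then $\E|X_{i:n}|<\infty$ for $n\ge2/\delta+1$ and $1/\delta\le i\le n+1-1/\delta$. Taking $n=2k$ with $k$ large, we see that $g^kq$ is integrable.

If two distributions of the class have the same expected spacings on $S$, apply Theorem 2 to $h=g^k(q_1-q_2)$, with the indices shifted accordingly. The pairs with $i$ or $n-i$ bounded may be omitted, since $\sum_S1/n<\infty$ makes their contribution to $M$ finite on $(0,1)$. Thus $M=\infty$ almost everywhere implies $q_1=q_2$.

Otherwise, apply Theorem 1 to the pairs $(i+1,n+1)$ to obtain $h\ne0$ with $|h|\le1$. The distribution with $q=1+h/2$ is not a shift of the uniform distribution on $(0,1)$, but it has the same expected spacings on $S$. \hfill$\square$

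\head{References}

{\small\parindent0pt\parskip4pt
Arnold, B. C. and Meeden, G. (1975). Characterization of distributions by sets of moments of order statistics. \emph{Ann. Statist.} 3, 754--758.

Avenda\~no, M. (2009). The number of roots of a lacunary bivariate polynomial on a line. \emph{J. Symbolic Comput.} 44, 1280--1284.

Borwein, P. and Erd\'elyi, T. (1997). Generalizations of M\"untz's theorem via a Remez-type inequality for M\"untz spaces. \emph{J. Amer. Math. Soc.} 10, 327--349.

Brown, L., Shields, A. and Zeller, K. (1960). On absolutely convergent exponential sums. \emph{Trans. Amer. Math. Soc.} 96, 162--183.

Gribkova, N. V. (1995). Bounds for absolute moments of order statistics. In Skorokhod, A. V. and Borovskikh, Yu. V., editors, \emph{Exploring Stochastic Laws}, 129--134. VSP, Utrecht.

Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16, 665--670.

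Hoeffding, W. (1953). On the distribution of the expected values of the order statistics. \emph{Ann. Math. Statist.} 24, 93--100.

Huang, J. S. (1989). Moment problem of order statistics: a review. \emph{Internat. Statist. Rev.} 57, 59--66.

Hwang, J. S. and Lin, G. D. (1984). Extensions of M\"untz--Sz\'asz theorem and applications. \emph{Analysis} 4, 143--160.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In \emph{Proc. 42nd ACM Symposium on Theory of Computing}, 553--562.

Karlin, S. (1968). \emph{Total Positivity}, Vol. I. Stanford University Press.

Pollak, M. (1973). On equal distributions. \emph{Ann. Statist.} 1, 180--182.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\par}
\end{document}
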